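# Parameter estimation with the Bellman filter: Inconsistency and an efficient correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bellman filter of Lange (2024) has a pseudo log-likelihood that makes parameter estimation in non-Gaussian state-space models about as cheap as with the Kalman filter. The asymptotic behaviour of this estimator was left open. This paper determines it for persistent multivariate states and general smooth observation densities, which need not be log-concave. The innovation variance is estimated consistently. The drift estimator generally converges to an explicit wrong value, even though the filtered states become optimal. In the standard stochastic-volatility model, the mean log variance is overestimated by exactly its stationary variance. One closed-form term added to the update removes the error. For a range of sample sizes, the corrected pseudo-likelihood reproduces the exact local likelihood ratios and its maximiser is asymptotically efficient. Finitely many further terms extend efficiency to every polynomial sample size, without simulation or integration over the states.

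## 1 Introduction

### 1.1 State-space models with persistent states

For $t=1,\dots,n$, let observations $y_t$ depend on latent states $\alpha_t\in\mathbb R^m$ through

$$y_t\sim p(\cdot|\alpha_t),\qquad \alpha_t=\alpha_{t-1}+h^2b(\alpha_{t-1})+h\eta_t,\qquad \eta_t\sim\text{i.i.d. }\mathcal N(0,\Sigma),\tag{1}$$

where $b(x)=\mu-Ax$. This is the usual linear Gaussian state equation, with intercept $c=h^2\mu$, transition matrix $T=1-h^2A$ and innovation covariance $Q=h^2\Sigma$. The static parameter is $\psi=(b,\Sigma)$.

I let $h\to0$, so that the state becomes more persistent while its stationary distribution settles down. Each observation remains as noisy and non-Gaussian as before. This limit describes high-frequency sampling, and designs such as $T=0.98$, $Q=0.15^2$, which are common for volatilities, counts and durations.

The likelihood of (1) is an integral over the whole state path. Lange (2024) proposed to replace it by a function of the output of a mode-based filter. In his simulations the resulting estimator appeared to match simulation-based maximum likelihood at a small fraction of the cost. He left its asymptotic properties as an open problem. The underlying question is whether recursive optimisation can replace integration without statistical loss.

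### 1.2 Primary contribution: The limit of the Bellman estimator

Theorem 1 shows that the original method does incur a loss. Its drift estimator behaves as if the state had drift $b+\delta$, for an explicit function $\delta$ that does not shrink with $h$. The Newton, Fisher and Berndt–Hall–Hall–Hausman (BHHH) versions of the filter generally give different limits. The error cannot be seen in first-order filtering accuracy (Proposition 1), but its pattern is visible in the published parameter estimates (section 4).

### 1.3 Secondary contribution: An efficient correction

Adding one term to the update removes $\delta$ (Theorem 2). Given the derivatives of the observation density, the cost remains $O(m^3)$ per step. Theorem 3 compares the corrected method with the exact likelihood and proves efficiency. The comparison rests on an exact identity between the true score and the gradient of the pseudo log-likelihood. It requires no stability or mixing property of the exact filter.

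### 1.4 Limitations of existing results

Most theory for approximate filters concerns tracking. Koyama et al. (2010) treat Laplace filters with highly informative observations, and Picard (1991) treats the extended Kalman filter with small noise. Nelson and Foster (1994), Beutner et al. (2023) and Livieri and Palmari (2026) study observation-driven filters under frequent sampling. Donker van Heel et al. (2025) give stability and error bounds. These results do not identify the limit of the Bellman estimator.

Huang et al. (2026) obtain asymptotic theory for an approximate likelihood by refining a Fourier expansion of the filtering density. The Bellman filter keeps only one vector and one matrix. For diffusions with additive Gaussian noise, efficiency is treated by Gloter and Jacod (2001) and Ogihara (2018); Gloter (2007) treats drift estimation under stochastic volatility. The information matrix below is the one these papers suggest. The new point is that a corrected Bellman filter attains it.

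Bias in Laplace-based estimators is familiar from mixed models (Breslow and Lin, 1995), where it is attributed to non-Gaussian posteriors. The bias here survives as the filtering error tends to zero. For Newton updates, the correction is the classical adjustment from mode to mean (Lindley, 1980), related to the second-order filter of Koyama et al. (2010).

The proofs borrow several tools:

- Poisson-equation correctors (Benveniste et al., 1990) and step-size expansions (Dieuleveut et al., 2020);
- the domination notation of Erdős et al. (2013);
- the backward factorisation of Carter and Kohn (1994);
- representation of scores by integration by parts, as in Gloter and Gobet (2008).

## 2 Main idea: One objective for the filter and the estimator

Write $\ell_t(x)=\ell(y_t|x)=\log p(y_t|x)$. Let $E_x$ denote expectation under $p(\cdot|x)$, and let $\mathcal I(x)=E_x[\nabla\ell\,\nabla\ell']$. The filter uses a symmetric matrix $J_t(x)=J(y_t,x)$ satisfying $E_xJ(y,x)=\mathcal I(x)$. Lange's choices are $-\nabla^2\ell$ (Newton), $\mathcal I$ (Fisher), $\nabla\ell\,\nabla\ell'$ (BHHH) and weighted averages.

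Let $\Pi=\Pi(x;\Sigma)$ be the positive definite solution of
$$\Pi\,\mathcal I(x)\,\Pi=\Sigma .$$
I take $\alpha_0\sim\mathcal N(\bar a_0,P_0)$, with $\bar a_0$ known and $P_0=h\Pi(\bar a_0;\Sigma)$, so the filter starts at its steady-state precision. For $\kappa\in\{0,1\}$, define

$$a_t^-=c+T\bar a_{t-1},\qquad P_t^-=TP_{t-1}T'+Q,\tag{2}$$

$$a_t=\arg\max_a\Big\{\ell_t(a)-\tfrac12\|a-a_t^-\|^2_{(P_t^-)^{-1}}\Big\},\qquad P_t^{-1}=(P_t^-)^{-1}+J_t(a_t),\tag{3}$$

$$\bar a_t=a_t+\kappa d_t,\qquad d_t=-\tfrac12P_t\,\nabla_a\operatorname{tr}\{P_tJ_t(a)\}\big|_{a=a_t}.\tag{4}$$

The pseudo log-likelihood is $\hat L=\sum_t\hat\ell_t$, where

$$\hat\ell_t=\ell_t(a_t)-\tfrac12\|a_t-a_t^-\|^2_{(P_t^-)^{-1}}-\tfrac12\log\frac{\det P_t^-}{\det P_t}.\tag{5}$$

Set $\hat L=-\infty$ if some $P_t$ fails to be positive definite. The estimator $\hat\psi=(\hat b,\hat\Sigma)$ maximises $\hat L$. The case $\kappa=0$ is Lange's method, and $\kappa=1$ is the **corrected** method.

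The reason for the correction is as follows. Contribution (5) has three terms, but update (3) maximises only the first two. The vector $d_t$ is one scoring step towards the maximiser of all three. By the envelope theorem,

$$\frac{\partial\hat\ell_t}{\partial a_t^-}=(P_t^-)^{-1}(a_t-a_t^-)+\Big(\frac{\partial a_t}{\partial a_t^{-\prime}}\Big)'P_t^{-1}d_t\;\approx\;(P_t^-)^{-1}(a_t+d_t-a_t^-).\tag{6}$$

Informally, the estimator tunes the drift to centre $a_t+d_t-a_t^-$, while the uncorrected filter moves by $a_t-a_t^-$. The gap $d_t$ has order $h^2$. This is far below the filtering error, of order $h^{1/2}$, but it is exactly the order of the drift in (1).

## 3 Theory: Inconsistency, correction and efficiency

**Assumption 1 (Observation density).** The support of $p(\cdot|x)$ does not depend on $x$. The functions $\ell$ and $J$ are infinitely differentiable in $x$, and $\lambda_{\min}(\mathcal I(x))\ge e^{-C(1+|x|)}$. For every $k\ge0$, every moment under $E_x$ of
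$$\sup_{|z-x|\le1}\big\{|\nabla^{k+1}\ell(y|z)|+|\nabla^kJ(y,z)|\big\}\quad\text{and of}\quad\sup_z\ell(y|z)-\ell(y|x)$$
is at most $Ce^{C|x|}$, where $C$ may depend on $k$ and on the moment.

**Assumption 2 (Parameters and sample size).** The parameter set $\Psi=\mathcal B\times\mathcal S$ is compact and convex, and $\mathcal S$ consists of positive definite matrices. The true value $\psi_0$ is interior, and the eigenvalues of $A_0$ have positive real parts. As $h\to0$, $n=h^{-r+o(1)}$ for some $2<r<\infty$.

Assumption 1 covers the ten densities in Lange's simulation study, with known shape parameters, and the multivariate Poisson density. The condition $r>2$ says that the sample spans many mean-reversion times.

Let $\nu=\mathcal N(A_0^{-1}\mu_0,\Omega)$, where $A_0\Omega+\Omega A_0'=\Sigma_0$. With $\Pi=\Pi(x;\Sigma_0)$, define

$$\delta(x)=-\tfrac12\Pi\;E_x\big[\nabla_z\operatorname{tr}\{\Pi J(y,z)\}\big]_{z=x}.\tag{7}$$

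Let $\mathsf N=\operatorname{diag}(h\sqrt n,\sqrt{nh})$, with blocks corresponding to $b$ and $\Sigma$. Define $\Gamma=\operatorname{diag}(\Gamma_b,\Gamma_\Sigma)$ through the positive definite quadratic forms

$$\Gamma_b[\dot b]=\int\dot b'\Sigma_0^{-1}\dot b\,d\nu,\qquad\Gamma_\Sigma[\dot\Sigma]=\tfrac12\int\operatorname{tr}(\dot\Pi\,\Pi^{-1}\dot\Pi\,\mathcal I)\,d\nu,$$

where $\dot\Pi$ is the derivative of $\Pi$ in direction $\dot\Sigma$. For a scalar state, $\Gamma_\Sigma=\int\sqrt{\mathcal I}\,d\nu/(8\Sigma_0^{3/2})$. Assumptions 1 and 2 are in force throughout.

### 3.1 The uncorrected estimator

**Theorem 1 (Limit of the Bellman estimator).** *Let $\kappa=0$.*

1. ***Variance:*** *$\hat\Sigma\to_p\Sigma_0$. If $r<3$, then $\sqrt{nh}(\hat\Sigma-\Sigma_0)\Rightarrow\mathcal N(0,\Gamma_\Sigma^{-1})$.*
2. ***Drift:*** *For every $r>2$,*
$$\hat b\;\to_p\;\arg\min_{b\in\mathcal B}\int\|b-b_0-\delta\|^2_{\Sigma_0^{-1}}\,d\nu .$$
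3. ***Criterion for consistency:*** *$\hat b$ is consistent if and only if $\int\delta\,d\nu=0$ and $\int\delta(x)x'\,d\nu=0$. This holds for an open set of values of $\mu_0$ if and only if $\delta\equiv0$.*

### 3.2 The corrected estimator

**Theorem 2 (Consistency and asymptotic normality).** *Let $\kappa=1$. For every $r>2$,*
$$\hat\psi\to_p\psi_0,\qquad-\mathsf N^{-1}\partial^2\hat L(\hat\psi)\,\mathsf N^{-1}\to_p\Gamma .$$
*If $r<4$, then $h\sqrt n(\hat b-b_0)\Rightarrow\mathcal N(0,\Gamma_b^{-1})$. If $r<3$, then $\mathsf N(\hat\psi-\psi_0)\Rightarrow\mathcal N(0,\Gamma^{-1})$.*

Both theorems are proved in Appendix E. For $r<3$, standard errors from the Hessian of $\hat L$ are therefore valid. The matrix $\Gamma_b$ is also the information that would be available if the states were observed.

### 3.3 Comparison with the exact likelihood and filter

Let $L$ denote the exact log-likelihood.

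**Theorem 3 (Efficiency).** *Let $\kappa=1$, fix $u$ and put $\psi_u=\psi_0+\mathsf N^{-1}u$.*

1. ***Exact likelihood:*** *For every $r>2$, there are statistics $\Delta\Rightarrow\mathcal N(0,\Gamma)$, not depending on $u$, such that*
$$L(\psi_u)-L(\psi_0)=u'\Delta-\tfrac12u'\Gamma u+o_p(1).$$
2. ***Equivalence:*** *If $r<3$, then*
$$\hat L(\psi_u)-\hat L(\psi_0)=L(\psi_u)-L(\psi_0)+o_p(1),\qquad\mathsf N(\hat\psi-\psi_0)=\Gamma^{-1}\Delta+o_p(1).$$
3. ***Every polynomial sample size:*** *For every $r>2$, there are finitely many smooth functions $g_k(x;\psi)$, not depending on $h$ or $\psi_0$, such that the zero $\tilde\psi$ of*
$$\tilde S(\psi)=\partial\hat L(\psi)+\sum_{k\ge2}h^k\sum_tg_k(\bar a_{t-1};\psi)\tag{8}$$
*nearest to $\hat\psi$ satisfies $\mathsf N(\tilde\psi-\psi_0)=\Gamma^{-1}\Delta+o_p(1)$.*

The estimators in parts 2 and 3 are thus regular and attain the Hájek–Le Cam bound (van der Vaart, 1998, ch. 8). The functions $g_k$ are built from single-observation moments of derivatives of $\ell$ and $J$, by differentiating and solving linear equations.

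**Proposition 1 (Filtering conceals the inconsistency).** *For both values of $\kappa$ and every $\epsilon>0$,*
$$\bar a_n(\hat\psi)-E_{\psi_0}[\alpha_n|y_1,\dots,y_n]=O_p(h^{1-\epsilon}).$$

Both results are proved in Appendix G. The discrepancy in Proposition 1 is negligible relative to the filtering error. In contrast, a wrong drift gives errors of order one in forecasts at horizons of order $h^{-2}$.

## 4 Application: Published simulation results revisited

For a scalar state, (7) becomes $\delta=\theta\Sigma_0/2$, where

$$\theta=\frac{E_x\ell'''}{\mathcal I}\ \ \text{(Newton)},\qquad\theta=-\frac{\mathcal I'}{\mathcal I}\ \ \text{(Fisher)},\qquad\theta=-\frac{2E_x[\ell'\ell'']}{\mathcal I}\ \ \text{(BHHH)}.$$

Primes here denote derivatives in $x$. Fisher updating is thus consistent under a variance-stabilising link, and BHHH updating is consistent for canonical exponential families.

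If $\theta$ is constant and $b_0+\delta\in\mathcal B$, Theorem 1 gives $\hat A\to_pA_0$ and

$$\frac{\hat c}{1-\hat T}\;\to_p\;\frac{\mu_0}{A_0}+\theta\,\Omega .$$

The long-run mean is missed by $\theta$ times the stationary variance.

Table 1 lists the seven designs for which Lange (2024, Table 5) used Newton updating. The true intercept is zero, and both simulation-based estimators average $0.000$ in every row.

**Table 1.** Predicted and reported bias in the intercept.

| Observation density | $\theta(x)$ | $\theta(0)$ | Reported average $\hat c$ |
|---|---|---|---|
| Poisson | $-1$ | $-1$ | $-0.007$ |
| Negative binomial, shape $k=4$ | $(e^x-k)/(e^x+k)$ | $-0.6$ | $-0.004$ |
| Exponential intensity | $-1$ | $-1$ | $-0.007$ |
| Gamma duration | $1$ | $1$ | $0.007$ |
| Weibull duration, shape $k=1.2$ | $k$ | $1.2$ | $0.009$ |
| Gaussian volatility | $1$ | $1$ | $0.007$ |
| Student's $t_k$ volatility, $k=10$ | $(k-1)/(k+5)$ | $0.6$ | $0.005$ |

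All seven signs agree, and the reported values are close to $0.007\,\theta(0)$. The limiting formula gives $\theta Q/2\approx0.011\,\theta$, so it overstates the size at this persistence. The comparison is indicative only, as those simulations also estimate shape parameters and use a different initialisation. The biases matter in practice: for Gaussian volatility, the reported averages imply a mean log variance of about $0.3$ instead of zero.

## 5 Conclusion

For persistent states, recursive optimisation can replace integration without loss of asymptotic efficiency, provided the update accounts for the log-determinant in the pseudo log-likelihood. Without that term, the drift estimator is generally inconsistent.

The results concern $h\to0$ with fixed state dimension, nonsingular $\mathcal I$ and a known observation density. They do not cover $n\to\infty$ at fixed $h$, and the thresholds $r<3$ and $r<4$ are not claimed to be sharp.

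## A Notation and elementary bounds

**Domination.** An event has *overwhelming* probability if its complement has probability $O(h^D)$ for every $D$. Write $X\prec a$, or $X=O_\prec(a)$, if for every $\epsilon>0$ the bound $|X|\le h^{-\epsilon}a$ holds with overwhelming probability. The bound must hold simultaneously for all $t\le n$ and, unless $\psi=\psi_0$ is specified, for all filter parameters $\psi$ in a neighbourhood of $\Psi$. All estimates are uniform as the true parameter varies near $\psi_0$. Note that $h^{-1}\le\sqrt n$ for small $h$.

**Tame functions.** A smooth function of $(x,\psi,\psi_0)$ is *tame* if it and each of its derivatives are $O(e^{C|x|})$ for some $C$. Let $\pi$ be a polynomial in $\nabla\ell$, $J$ and their derivatives. Assumption 1 and Fubini's theorem along line segments give

$$\nabla E_x\pi=E_x[\nabla\pi+\pi\nabla\ell].\tag{A.1}$$

Hence $E_x\pi$ is tame, $E_x\nabla\ell=0$ and $E_x\nabla^2\ell=-\mathcal I$. The matrices $\Pi$, $\Pi^{-1}$ and $K:=\Pi\mathcal I=\Sigma\Pi^{-1}$ are tame. A tame matrix is *stable* if its eigenvalues have real parts at least $e^{-C(1+|x|)}$. The matrix $K$ is stable.

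**The state.** Each $\alpha_t$ is Gaussian with bounded mean and variance. Thus $\max_t|\alpha_t|\le(\log1/h)^{0.6}$ with overwhelming probability. On this event, any given tame function of $\alpha_t$ is eventually bounded by
$$\rho:=\exp\{(\log1/h)^{2/3}\}\prec1 .$$

We have $\|T_0^k\|\le Ce^{-h^2k/C}$. For tame $g$, the gradient of $\sum_tg(\alpha_t)$ in any $\eta_j$ therefore has $L^2$ norm $O(h^{-1})$. Its gradient in the standardised initial state has norm $O(h^{-3/2})$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}\sum_tg(\alpha_t)\le Cn/h^2,\qquad\frac1n\sum_tg(\alpha_t)\to\int g\,d\nu\quad\text{in }L^2.\tag{A.2}$$

The limit uses that the law of $\alpha_t$ tends to $\nu$ as $th^2\to\infty$. It is uniform in $\psi$ because $\partial_\psi g$ is tame.

**Martingales.** Let $\mathcal G_t$ be generated by the states and observations up to time $t$. Suppose $\varepsilon_t$ are martingale differences with bounded moments of all orders, and $c_t\prec a$ is predictable. Truncation of $c_t$ and Burkholder's inequality give, over all windows of length at most $k$,

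$$\sum c_t\varepsilon_t\prec a\sqrt k.\tag{A.3}$$

A polynomially fine grid makes this uniform in $\psi$ when $\partial_\psi c_t\prec h^{-C}$. That condition holds wherever uniformity is used, by tameness or by Lemma 2.

**Noise terms.** A *noise term* is a polynomial in $\eta_t$, $\nabla^{k+1}\ell_t(\alpha_t)$ and $\nabla^kJ_t(\alpha_t)$, $k\ge0$, with coefficients tame in $\alpha_{t-1}$. Its *average* is its expectation with $\alpha_t$ replaced by $x=\alpha_{t-1}$, and with $y_t\sim p(\cdot|x)$ independent of $\eta_t$. It is *centred* if the average vanishes.

Condition first on $\alpha_t$, then expand in $\alpha_t-\alpha_{t-1}$. This shows that the $\mathcal G_{t-1}$-conditional mean of a noise term equals its average plus $hg_1(x)+h^2g_2(x)+\cdots$, to any order, with tame $g_j$.

**Weights.** Let $Z_t\prec h^{1/2}$ be adapted. A *term of weight* $j+k/2$ is the product of $h^j$ for an integer $j\ge0$, a monomial of degree $k$ in $Z_{t-1}$, and a noise term. It is centred if its noise term is. I use three generic symbols:

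- $\mathcal E_w$ is a sequence that, for every $D$, is a finite sum of terms of weight at least $w$, plus $O_\prec(h^D)$.
- $\mathcal C_w$ is a finite sum of centred terms of weight at least $w$.
- $\mathcal R_w$ is a finite sum $\sum_kh^k\sum_tg_k(\alpha_{t-1})$ over **integers** $k\ge w$, with tame $g_k$.

The process $Z$ is *fast* if

$$Z_t-Z_{t-1}=h\{\xi_t-M(\alpha_{t-1})Z_{t-1}+\mathcal C_{1/2}+\mathcal E_1\},\tag{A.4}$$

with $M$ stable and $\xi_t$ a vector of centred noise terms. In that case, let $\Theta$ be the average of $\xi_t\xi_t'$, and let $V$ solve $MV+VM'=\Theta$.

Unless indicated otherwise, tame functions are evaluated at $x=\alpha_{t-1}$ and fast variables at time $t-1$. Write $s=\nabla\ell_t(\alpha_t)$, $H=\nabla^2\ell_t(\alpha_t)$, $J=J_t(\alpha_t)$ and $\eta=\eta_t$.

## B Tracking

Put $t_0=\lceil\rho^2/h\rceil$.

**Lemma 1.** *Let $M$ be stable. Suppose $\xi_t,\zeta_t\prec1$, and their sums over windows of length at most $t_0$ are $\prec h^{-1/2}$. For each $\epsilon>0$, with overwhelming probability, every solution of*
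$$Y_t=Y_{t-1}+h\{\xi_t+(\zeta_t-M(\alpha_{t-1}))Y_{t-1}+u_t\}$$
*satisfies, for all $i<t\le i+t_0$,*

$$|Y_t|\le\rho e^{-h(t-i)/\rho}|Y_i|+h^{-\epsilon}\max_{i<j\le t}\{h^{1/2}(1+|Y_{j-1}|)+|u_j|\}.\tag{B.1}$$

*Proof.* Freeze $M_i=M(\alpha_i)$. The solution $\Phi$ of $M'\Phi+\Phi M=1$ is tame by Cramer's rule, and $\Phi\ge1/(2\|M\|)$. Using it as a Lyapunov matrix gives $\|(1-hM_i)^k\|\le\rho e^{-hk/\rho}$.

Now apply variation of constants. Within the window, $M(\alpha_j)-M_i\prec h^{1/2}$. Since $ht_0\prec1$, this difference and $u_j$ contribute at most the last term of (B.1).

For $\xi_j$ and $\zeta_jY_{j-1}$, sum by parts. The matrices $(1-hM_i)^{t-j}$ have total variation $\prec1$. The sequence $Y_{j-1}$ has total variation $\prec\max_j(1+|Y_{j-1}|+|u_j|)$. The partial sums of $h\xi_j$ and $h\zeta_j$ are $\prec h^{1/2}$. This proves (B.1). ∎

Induction on $t$, with $i=\max(0,t-t_0)$, gives two consequences. The time origin is arbitrary.

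- (i) If $Y_0\prec1$ and $u_t\prec1+h^{1/2}|Y_{t-1}|$, then $Y_t\prec1$.
- (ii) If also $u_t\prec h^{1/2}(1+|Y_{t-1}|)$ for $t>t_1$, then $Y_t\prec h^{1/2}$ for $t\ge t_1+t_0$. This holds for all $t$ if $t_1=0$ and $Y_0\prec h^{1/2}$.

Define
$$e_t=\bar a_t-\alpha_t,\quad e_t^-=a_t^--\alpha_t,\quad\Pi_t=P_t/h,\quad\Pi_t^-=P_t^-/h,\quad W_t=\Pi_t-\Pi(\alpha_t).$$
Let $\gamma=hb$, so that $\partial_b=h\partial_\gamma$. Let $\partial^\iota$ denote a mixed partial derivative in $(\gamma,\Sigma)$.

**Lemma 2.** *With overwhelming probability, the filter is well defined and smooth in $\psi$. There are tame $z_\iota$ such that, for each $k$, the vector of all*
$$\partial^\iota(e_t,W_t)-z_\iota(\alpha_t),\qquad0\le|\iota|\le k,$$
*is $\prec1$ for all $t$ and fast for $t>kt_0$. For derivatives in $\Sigma$ alone, including order zero, $z_\iota=0$ and the vector is fast from $t=1$.*

*Proof.* Let $Z=(e,W)$, so $Z_0\prec h^{1/2}$. Suppose $|Z_j|\le h^{1/3}$ for $j<t$. Comparing the objective (3) at $a_t$ and $a_t^-$ gives
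$$\tfrac12\|a_t-a_t^-\|^2_{(P_t^-)^{-1}}\le\sup\ell_t-\ell_t(a_t^-)\prec1 .$$
Every maximiser thus lies in the unit ball around $\alpha_t$, where the objective is strictly concave. It is therefore unique and solves $a_t=a_t^-+h\Pi_t^-\nabla\ell_t(a_t)$. Also $P_t>0$.

Hold $x$, $\eta$, $\ell_t(\alpha_t+\cdot)$ and $J_t(\alpha_t+\cdot)$ fixed. By the implicit function theorem, $Z_t=Z_{t-1}+hF_t(Z_{t-1},\gamma,\Sigma,h)$, where all derivatives of $F_t$ are $\prec1$. Its Taylor coefficients at $(Z,\gamma,h)=0$ are noise terms. At $h=0$, its components are

$$\begin{aligned}F^e_t&=(\Pi+W)\nabla\ell_t(\alpha_t+e)-\eta+\gamma(x+e),\\F^W_t&=\Sigma-(\Pi+W)J_t(\alpha_t+e)(\Pi+W)-(\eta\cdot\nabla_x)\Pi+\nabla\gamma\,(\Pi+W)+(\Pi+W)\nabla\gamma'.\end{aligned}\tag{B.2}$$

At $Z=0$ and $\gamma=0$ both are centred, for every $\Sigma$. The average of their Jacobian in $Z$ is $-M$. Here $M$ is block triangular with diagonal blocks $K$ and $W\mapsto KW+WK'$, so it is stable. Lemma 1 applies with $u_t\prec h+|Z_{t-1}|^2$ and gives $Z_t\prec h^{1/2}$. This closes the induction, and Taylor expansion gives (A.4).

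For derivatives, use induction on $|\iota|$. The variable $Y=\partial^\iota Z$ satisfies
$$Y_t-Y_{t-1}=h\{(\partial_ZF_t)Y_{t-1}+\varphi_t\},$$
where $\varphi_t$ is a polynomial in lower-order derivatives whose coefficients are derivatives of $F_t$. Let $\varphi_t^0$ be the noise term obtained by setting $(Z,\gamma,h)=0$ and replacing the lower-order derivatives by their functions $z$. Define $z_\iota$ as $M^{-1}$ times the average of $\varphi_t^0$.

Then $Y_t-z_\iota(\alpha_t)$ has a centred constant term and the same matrix $M$. Consequences (i) and (ii) give the bounds. The matrix of the stacked system is block triangular with diagonal blocks $M$.

For derivatives in $\Sigma$ alone, $\varphi_t^0=\partial^\iota F_t(0,0,\Sigma,0)$ is centred and the initial value is $\prec h^{1/2}$. ∎

Below, $Z$ denotes such a stacked vector. By (B.2),

$$e_t-e_{t-1}=h\{\Pi s-\eta-Ke+\mathcal C_{1/2}+\mathcal E_1\},\qquad KV_{ee}+V_{ee}K'=\Sigma+\Sigma_0.\tag{B.3}$$

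In particular, $V_{ee}=\Pi$ when $\Sigma=\Sigma_0$. The derivative of $e$ with respect to $\gamma$, in the direction of an affine map $\dot b$, has centring function $K^{-1}\dot b$.

## C Averaging

**Lemma 3.** *Let $Z$ be fast. Then*

$$\sum_t\mathcal E_w=\mathcal R_w+O_\prec(h^{w-1/2}\sqrt n),\qquad\sum_t\mathcal C_w=\mathcal R_{w+1}+O_\prec(h^w\sqrt n).\tag{C.1}$$

*Let $f=Z'\Lambda Z$ with $\Lambda$ tame, and let $\phi$ be the quadratic form solving $\nabla_Z\phi\cdot MZ=f$. Then*

$$\sum_tf=\sum_t\{\nabla_Z\phi\cdot\xi_t+h\operatorname{tr}(\Lambda V)\}+\mathcal R_2+O_\prec(h\sqrt n).\tag{C.2}$$

*Proof.* On homogeneous polynomials of degree $k\ge1$, the eigenvalues of $\phi\mapsto\nabla_Z\phi\cdot MZ$ are sums of $k$ eigenvalues of $M$. Every such polynomial $f$ with tame coefficients therefore has a preimage $\phi$ with tame coefficients. Taylor expansion and (A.4) give

$$f=\nabla_Z\phi\cdot\xi_t+\tfrac h2\operatorname{tr}(\Theta\nabla_Z^2\phi)-\frac{\phi(\alpha_t,Z_t)-\phi(\alpha_{t-1},Z_{t-1})}h+\mathcal C_{k/2}+\mathcal E_{(k+1)/2}.\tag{C.3}$$

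The symbol $\mathcal C_{k/2}$ collects $\nabla_x\phi\cdot\eta$, $\nabla_Z\phi\cdot\mathcal C_{1/2}$ and the centred part of $\frac h2\xi_t'\nabla_Z^2\phi\,\xi_t$.

Prove (C.1), with an extra error $O_\prec(h^D)$ for arbitrary $D$, by downward induction on $w$. For large $w$ the trivial bound $nh^w$ suffices.

A term of weight $w$ is the sum of a martingale difference, the same term with its noise replaced by the average, and $\mathcal E_{w+1}$. The martingale sums to $O_\prec(h^w\sqrt n)$ by (A.3). It remains to treat $h^jf$, with $f$ homogeneous of degree $k$ and $j+k/2=w$.

If $k=0$, the sum belongs to $\mathcal R_w$. Otherwise multiply (C.3) by $h^j$ and consider each part:

- The first part is a martingale difference of size $h^{w-1/2}$, plus $\mathcal E_{w+1/2}$.
- The second has weight $w$ and degree $k-2$, and vanishes if $k=1$. Induction on $k$ handles it.
- The third telescopes to $O_\prec(h^{w-1})$, which is $O_\prec(h^w\sqrt n)$.
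- The rest is a martingale difference of size $h^w$, plus $\mathcal E_{w+1/2}$.

This proves the first claim in (C.1), and the second follows from the same decomposition. Taking $k=2$ in (C.3) gives (C.2), because $\frac12\operatorname{tr}(\Theta\nabla_Z^2\phi)=\operatorname{tr}(\Lambda V)$. ∎

When $\gamma$-derivatives are involved, I apply the lemma after the first $O(t_0)$ steps. Those steps add $O_\prec(h^{-1})$ to a sum of terms that are $\prec1$.

## D Expansion of the pseudo log-likelihood

### D.1 Level and curvature

Equations (3) and (5) give

$$\hat\ell_t=\ell_t(a_t^-)+\tfrac h2\operatorname{tr}\{\Pi_t^-(\nabla\ell_t\nabla\ell_t'-J_t)(a_t^-)\}+h^2(\cdots),\tag{D.1}$$

where the last factor is smooth in the same sense as $F_t$. Since $e_t^-=e-h\eta+\mathcal E_2$,
$$\hat\ell_t-\ell_t(\alpha_t)=-\tfrac12e'\mathcal Ie+\mathcal C_{1/2}+\mathcal E_{3/2}.$$
Multiplying the Lyapunov equation in (B.3) by $\Pi^{-1}$ and taking traces gives
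$$\tfrac12\operatorname{tr}(\mathcal IV_{ee})=\tfrac14\operatorname{tr}\{\Pi^{-1}(\Sigma+\Sigma_0)\}=:g(x,\Sigma).$$
Lemma 3 now yields

$$\frac1{nh}\Big\{\hat L(\psi)-\sum_t\ell_t(\alpha_t)\Big\}=-\frac1n\sum_tg(\alpha_{t-1},\Sigma)+O_\prec(h^{1/2}).\tag{D.2}$$

With $\Pi_*=\Pi(x;\Sigma_0)$,

$$g(x,\Sigma)-g(x,\Sigma_0)=\tfrac14\operatorname{tr}\{(\Pi-\Pi_*)\Pi^{-1}(\Pi-\Pi_*)\mathcal I\}.\tag{D.3}$$

This is positive for $\Sigma\ne\Sigma_0$, and its Hessian at $\Sigma_0$ integrates to $\Gamma_\Sigma$.

Next differentiate (D.1), using Lemma 2 and (C.1).

- We have $\partial_\Sigma^3\hat\ell_t=\mathcal C_{1/2}+\mathcal E_1$, so the remainder in (D.2) has third $\Sigma$-derivatives $\prec1$. Finite differences with step $h^{1/6}$ show that its second derivatives are $\prec h^{1/6}$.
- We have $\partial_\gamma\partial_\Sigma\hat\ell_t=\mathcal C_0+\mathcal E_{1/2}$, whose sum is $\prec nh$.
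- In direction $\dot b$, we have $\partial_\gamma^2\hat\ell_t=-(K^{-1}\dot b)'\mathcal I(K^{-1}\dot b)+\mathcal C_0+\mathcal E_{1/2}$. The first term equals $-\dot b'\Sigma^{-1}\dot b$.

Consequently,

$$\partial_b\partial_\Sigma\hat L\prec nh^2,\qquad-\mathsf N^{-1}\partial^2\hat L\,\mathsf N^{-1}=\Gamma_n(\Sigma)+O_\prec(h^{1/6}).\tag{D.4}$$

Here $\Gamma_n$ is a block-diagonal time average of tame functions. By (A.2) it converges uniformly to a continuous limit, which equals $\Gamma$ at $\Sigma_0$.

For the rest of Appendix D, let $\psi=\psi_0$.

### D.2 Variance score

Let a dot denote differentiation in direction $\dot\Sigma$. By (D.1) and (B.2),
$$\dot{\hat\ell}_t=s'\dot e-\dot e'\mathcal Ie+\mathcal C_1+\mathcal E_{3/2},$$
$$\dot e_t-\dot e_{t-1}=h\{\dot\Pi s-\dot\Pi\mathcal Ie-K\dot e+\mathcal C_{1/2}+\mathcal E_1\}.$$
The Lyapunov equation gives $V_{\dot ee}=0$ and $KV_{\dot e\dot e}+V_{\dot e\dot e}K'=\dot\Pi\mathcal I\dot\Pi$. For $f=-\dot e'\mathcal Ie$, direct substitution shows that the corrector is
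$$\phi=-\tfrac12\dot e'\Pi^{-1}e+\tfrac14e'\Pi^{-1}\dot\Pi\Pi^{-1}e .$$
With $\check e=\dot e-\dot\Pi\Pi^{-1}e$, Lemma 3 gives

$$\partial_\Sigma\hat L=\sum_tD_t^\Sigma+\mathcal R_2+O_\prec(h\sqrt n),\qquad D_t^\Sigma=\tfrac12(s'\dot e+\eta'\Pi^{-1}\check e).\tag{D.5}$$

### D.3 Drift score

Now let a dot denote differentiation in $\gamma$, in direction $\dot b(x)=\dot\mu+Ux$. Put
$$w_t=(\Pi_t^-)^{-1}\dot a_t^-=\Sigma^{-1}\dot b(\alpha_{t-1})+\omega_{t-1}.$$
Because $\Pi^{-1}K^{-1}=\Sigma^{-1}$, Lemma 2 gives $\omega\prec h^{1/2}$ after the initial steps.

The approximation error in (6) is $\mathcal E_2$. By (D.1), differentiation through $\Pi_t^-$ contributes $\mathcal C_1+\mathcal E_{3/2}$. Also $\bar a_t-a_t^-=e_t-e_{t-1}+h\eta+h^2Ae$. Hence

$$\dot{\hat\ell}_t=w_t'\Big\{\eta+\frac{e_t-e_{t-1}}h+(1-\kappa)\frac{d_t}h\Big\}+\mathcal C_1+\mathcal E_{3/2}.\tag{D.6}$$

Besides $\dot b'\Sigma^{-1}\eta$, this has three parts.

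*The correction.* By (7), $w_t'd_t/h=h\dot b'\Sigma^{-1}\delta+\mathcal C_1+\mathcal E_{3/2}$.

*The error increment.* Sum $\dot b'\Sigma^{-1}(e_t-e_{t-1})/h$ by parts. The boundary terms are $\prec h^{-1/2}$. By (B.3), the new summand is

$$-(U\eta+hUb_0)'\Sigma^{-1}e_t=h\operatorname{tr}U+\mathcal C_{1/2}+\mathcal E_{3/2}.\tag{D.7}$$

*The fluctuation of $w_t$.* Again by (B.3),

$$\omega'\{\eta+(e_t-e_{t-1})/h\}=-\omega'Ke+\mathcal C_{1/2}+\mathcal E_{3/2}.\tag{D.8}$$

To average (D.8), we need the dynamics of $\omega$. Differentiating the first-order condition for (3) gives
$$\Pi_t^{-1}\dot a_t=w_t+h\big\{(\Pi_t^-)^{-1}\dot\Pi_t^-\nabla\ell_t(a_t)+(J_t+\nabla^2\ell_t)(a_t)\,\dot a_t\big\}.$$
The braces equal $\chi(y_t,\alpha_t+e)+\mathcal C_{1/2}+\mathcal E_1$, where
$$\chi(y,z)=C_1\nabla\ell(y|z)+(J+\nabla^2\ell)(y,z)\,C_2$$
and $C_1,C_2$ are tame functions of $x$. We have $E_z\chi(y,z)=0$ for all $z$. By (A.1), $E_x\nabla_z\chi=-X$, where $X=E_x[\chi\nabla\ell']$.

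The prediction step gives
$$\dot a_{t+1}^-=\dot a_t+h\dot b(\bar a_t)+\mathcal E_2,\qquad\Pi_{t+1}^-=\Pi_t+h\Sigma+\mathcal E_2 .$$
Combining these equations and using $\Pi^{-1}\Sigma=K'$,
$$\omega_t-\omega_{t-1}=h\{\chi(y_t,\alpha_t)-\Sigma^{-1}U\eta+(\Pi^{-1}U-X)e-K'\omega+\mathcal C_{1/2}+\mathcal E_1\}.$$
So $\omega$ can be appended to the fast vector. The $(\omega,e)$ block of the Lyapunov equation reads
$$(X-\Pi^{-1}U)\Pi+K'V_{\omega e}+V_{\omega e}K'=X\Pi+\Sigma^{-1}U\Sigma .$$
The terms in $X$ cancel, and taking traces gives $\operatorname{tr}(K'V_{\omega e})=\operatorname{tr}U$.

By (C.2), the order-$h$ contributions of (D.7) and (D.8) therefore cancel. Summing (D.6) and multiplying by $h$ yields

$$\partial_b\hat L=\sum_tD_t^b+(1-\kappa)h^2\sum_t\dot b'\Sigma^{-1}\delta+\mathcal R_3+O_\prec(1+h^{3/2}\sqrt n),\tag{D.9}$$

where $D_t^b=h\dot b'\Sigma^{-1}\eta$.

### D.4 Central limit theorem

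Truncate the predictable coefficients of $D_t^\Sigma$ at one. This changes nothing with overwhelming probability, and makes $D_t=(D_t^b,D_t^\Sigma)$ square-integrable martingale differences.

Since $\Pi^{-1}\Sigma\Pi^{-1}=\mathcal I$, the conditional variance of $D_t^\Sigma$ is $\frac14(\dot e'\mathcal I\dot e+\check e'\mathcal I\check e)+\mathcal E_2$. Put $\sigma^2=\frac12\operatorname{tr}(\dot\Pi\Pi^{-1}\dot\Pi\mathcal I)$. Section D.2 gives $\operatorname{tr}(\mathcal IV_{\dot e\dot e})=\sigma^2$ and $\operatorname{tr}(\mathcal IV_{\check e\check e})=3\sigma^2$. By (C.2) and (A.2), these variances sum to $nh\{\Gamma_\Sigma+o_p(1)\}$.

The conditional variances of $D_t^b$ sum to $nh^2\{\Gamma_b+o_p(1)\}$. The conditional covariances are $\mathcal E_{3/2}$, so their sum is $\prec nh^2$, negligible relative to $nh^{3/2}$. The normalised conditional fourth moments are $\prec n^{-2}$. The martingale central limit theorem gives

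$$\Delta^0:=\mathsf N^{-1}\sum_tD_t\Rightarrow\mathcal N(0,\Gamma).\tag{D.10}$$

## E Proof of Theorems 1 and 2

Equations (D.2), (D.3) and (A.2) imply $\hat\Sigma\to_p\Sigma_0$ for both values of $\kappa$. Expand the first-order condition in $\Sigma$ using (D.4) and (D.5):

$$\hat\Sigma-\Sigma_0=\{\Gamma_\Sigma+o_p(1)\}^{-1}\Big\{\frac1{nh}\sum_tD_t^\Sigma+O_\prec(h)\Big\}.\tag{E.1}$$

Thus $\hat\Sigma-\Sigma_0=O_p((nh)^{-1/2}+h^{1-\epsilon})$ for every $\epsilon>0$. If $r<3$, the $O_\prec(h)$ term is negligible and (D.10) gives the stated limit.

By (D.4), uniformly in $b$,

$$\frac{\partial_b\hat L(b,\hat\Sigma)}{nh^2}=\frac{\partial_b\hat L(\psi_0)}{nh^2}-\{\Gamma_b+o_p(1)\}(b-b_0)+O_\prec(1)\,|\hat\Sigma-\Sigma_0|.\tag{E.2}$$

Insert (D.9) and integrate from $b_0$ to $b$. Uniformly in $b$,
$$\frac{\hat L(b,\hat\Sigma)-\hat L(b_0,\hat\Sigma)}{nh^2}\to_p\int\Big\{(1-\kappa)(b-b_0)'\Sigma_0^{-1}\delta-\tfrac12\|b-b_0\|_{\Sigma_0^{-1}}^2\Big\}d\nu .$$
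The limit is strictly concave, so $\hat b$ converges to its maximiser on $\mathcal B$.

For $\kappa=0$ this is part 2 of Theorem 1. Since $b_0$ is interior, it is the maximiser exactly when $\delta$ is orthogonal to all affine maps. Suppose $\int\delta\,d\nu=0$ for an open set of means. Then the Laplace transform of $\delta$ times a Gaussian density vanishes on an open set, so $\delta\equiv0$. This proves part 3.

For $\kappa=1$ the maximiser is $b_0$, and (D.4) gives convergence of the Hessian. Setting (E.2) to zero gives
$$h\sqrt n(\hat b-b_0)=\{\Gamma_b+o_p(1)\}^{-1}\Big\{\Delta_b^0+h^{-\epsilon}O_p\big(h^2\sqrt n+h^{1/2}+(h\sqrt n)^{-1}\big)\Big\}.$$
For small $\epsilon$, the remainder vanishes if $2<r<4$. Together with (E.1), this proves Theorem 2. It also shows that

$$\mathsf N(\hat\psi-\psi_0)=\Gamma^{-1}\Delta^0+o_p(1)\qquad\text{if }r<3.\tag{E.3}$$

∎

## F The exact score

Let $\psi=\psi_0$, $S=\partial L$ and $y=(y_1,\dots,y_n)$. A dot denotes differentiation in direction $\dot\Sigma$. Statistics may be set to zero on the negligible set of data where the filter is undefined or not smooth.

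### F.1 An exact identity

Let $q_t$ and $q_t^-$ be the densities of $\mathcal N(\bar a_t,P_t)$ and $\mathcal N(a_t^-,P_t^-)$. On paths $\mathbf x=(x_0,\dots,x_n)$, define the Gaussian density
$$q(\mathbf x)=q_n(x_n)\prod_{t=1}^n\frac{q_{t-1}(x_{t-1})\,p(x_t|x_{t-1})}{q_t^-(x_t)} .$$
The $t$-th factor is the $\mathcal N(0,B_t)$ density of $\varepsilon_t=x_{t-1}-\bar a_{t-1}-G_t(x_t-a_t^-)$, where
$$G_t=P_{t-1}T'(P_t^-)^{-1},\qquad B_t=(P_{t-1}^{-1}+T'Q^{-1}T)^{-1}.$$
Telescoping gives

$$\log p(\mathbf x,y)=\hat L+\log q(\mathbf x)+\sum_tR_t(x_t),\tag{F.1}$$

with $R_t=\ell_t+\log q_t^--\log q_t-\hat\ell_t$. By the first-order condition for (3),

$$\begin{aligned}R_t(z)={}&\ell_t(z)-\ell_t(a_t)-\nabla\ell_t(a_t)'(z-a_t)+\tfrac12(z-a_t)'J_t(a_t)(z-a_t)\\&-\kappa\,d_t'P_t^{-1}(z-a_t-\tfrac12d_t).\end{aligned}\tag{F.2}$$

Define an affine vector field $v(\mathbf x)$ by the backward recursion
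$$v_n=\dot{\bar a}_n+\tfrac12\dot P_nP_n^{-1}(x_n-\bar a_n),\qquad v_{t-1}=G_tv_t+hf_t,$$
$$hf_t=(1-G_tT)\dot{\bar a}_{t-1}+\dot G_t(x_t-a_t^-)+\tfrac12\dot B_tB_t^{-1}\varepsilon_t .$$
The operator $\partial_\Sigma+v\cdot\nabla$ sends $\varepsilon_t$ to $\frac12\dot B_tB_t^{-1}\varepsilon_t$, and acts similarly on $x_n-\bar a_n$. It therefore annihilates the quadratic forms in $\log q$. The Jacobian of $v$ is block triangular, and its trace cancels the derivatives of the log-determinants. Hence
$$(\partial_\Sigma+v\cdot\nabla)\log q+\operatorname{div}v=0 .$$

Apply this to (F.1), evaluate at the true path, and put $r_t=\nabla R_t(\alpha_t)$:

$$\partial_\Sigma\log p+v\cdot\nabla\log p+\operatorname{div}v=\partial_\Sigma\hat L+\Xi,\qquad\Xi:=\sum_t\{\dot R_t(\alpha_t)+r_t'v_t\}.\tag{F.3}$$

Given $y$, the first term has mean $S_\Sigma$ by Fisher's identity. The next two together have mean zero, because $\int\operatorname{div}(vp)\,d\mathbf x=0$. Assumption 1 supplies the required integrability for almost every $y$. Thus

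$$S_\Sigma=\partial_\Sigma\hat L+E[\Xi|y].\tag{F.4}$$

### F.2 The remainder

Define $\lambda_0=0$ and $\lambda_t=G_t'\lambda_{t-1}+hr_t$. Summation by parts gives

$$\sum_tr_t'v_t=h^{-1}\lambda_n'v_n+\sum_t\lambda_{t-1}'f_t.\tag{F.5}$$

The definitions, (F.2) and Lemma 2 give $v_n\prec h^{1/2}$ and
$$\begin{aligned}r_t&=-(H+J)e+\mathcal E_1,&\dot R_t(\alpha_t)&=\dot e'(H+J)e+\mathcal E_{3/2},\\G_t&=1-hK+h\mathcal E_{1/2},&f_t&=-\tfrac12\dot\Sigma\Sigma^{-1}\eta+\mathcal E_{1/2}.\end{aligned}$$
The noise term $H+J$ is centred.

Apply Lemma 1 to $h^{-1/2}\lambda_t$, with $M=K'$ and $\xi_t=-h^{-1/2}(H+J)e$. The window condition follows from (A.3). Consequence (ii) gives
$$\lambda_t\prec h .$$
Consequence (i) also shows that all products of consecutive $G_t$ are $\prec1$.

The vector $(Z,\lambda)$ is fast, where $Z$ now contains only $\Sigma$-derivatives. Its matrix $M$ is block diagonal between $Z$ and $\lambda$, and the $\lambda$-component of $\xi_t$ in (A.4) is zero. With weights counted in this enlarged vector,
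$$\lambda'f_t=-\tfrac12\lambda'\dot\Sigma\Sigma^{-1}\eta+\lambda'\Lambda Z+\mathcal C_1+\mathcal E_{3/2}$$
for some tame $\Lambda$.

The first term sums to $O_\prec(h\sqrt n)$ by (A.3). The corrector $\phi$ for $\lambda'\Lambda Z$ is again bilinear in $\lambda$ and $Z$, and $V_{\lambda Z}=0$. So $\nabla\phi\cdot\xi_t$ is $\lambda$ times centred noise, which is a martingale difference of size $h$ plus $\mathcal E_{3/2}$. Lemma 3 and (F.5) now give

$$\Xi=\mathcal R_2+O_\prec(h\sqrt n).\tag{F.6}$$

### F.3 Conditioning

Suppose $X\prec a$, with $a$ at least a power of $h$, and $E[X^2|y]\prec h^{-C}$. Then $E[X|y]\prec a$. Indeed, Markov's inequality gives $P(|X|>h^{-\epsilon}a\,|\,y)\prec h^D$ for every $D$, and conditional Cauchy–Schwarz bounds the contribution of that event.

The second-moment condition holds for the left side of (F.3). The coefficients of $v$ are functions of $y$, and they are $\prec h^{-C}$ by the bound on products of $G_t$. The path and the derivatives of $\log p$ have polynomially bounded moments. Subtracting a function of $y$ that is $\prec h^{-C}$ preserves the condition.

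## G Proof of Theorem 3 and Proposition 1

**Construction of $\tilde S$.** For tame $g$, we have $g(\alpha_{t-1})-g(\bar a_{t-1})=\mathcal E_{1/2}$. By (C.1),
$$\sum_tg(\alpha_{t-1})=\sum_tg(\bar a_{t-1})+\mathcal R_1+O_\prec(\sqrt n).$$
Iterate finitely often. Every $\mathcal R_k$ with integer $k$ then equals an *observable version* $\sum_{j\ge k}h^j\sum_tg_j(\bar a_{t-1})$, up to $O_\prec(h^k\sqrt n)$.

Define $\tilde S_\Sigma$ by adding to $\partial_\Sigma\hat L$ the observable version of $\mathcal R_2$ in (F.6). Define $\tilde S_b$ by subtracting from $\partial_b\hat L$ the observable version of $\mathcal R_3$ in (D.9). These constructions are algebraic and smooth in the true parameter. Carrying them out at each $\psi$ gives (8).

The complete-data score for $b$ is $\sum_tD_t^b$. Hence (D.9), (F.4), (F.6) and section F.3 give

$$\mathsf N^{-1}(S-\tilde S)\prec h^{c_0}\quad\text{at the true parameter, for some }c_0>0.\tag{G.1}$$

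The added terms have $\psi$-derivatives $\prec nh^3$ in the $b$-component and $\prec nh^2$ in the $\Sigma$-component. Thus (D.4) gives, uniformly in $\psi$,

$$-\mathsf N^{-1}\partial\tilde S\,\mathsf N^{-1}=\Gamma_n(\Sigma)+O_\prec(h^{1/6}).\tag{G.2}$$

**Limit of $\Delta:=\mathsf N^{-1}\tilde S(\psi_0)$.** By construction, $\Delta_b=\Delta_b^0+o_p(1)$. By (D.5) and Appendix F, both $S_\Sigma$ and $\tilde S_\Sigma$ equal
$$\sum_tD_t^\Sigma+\mathcal R_2+O_\prec(h\sqrt n),$$
with the same $\mathcal R_2$.

The variables $S_\Sigma$ and $\sum_tD_t^\Sigma$ have mean zero. They and $\mathcal R_2$ have polynomially bounded second moments. Taking expectations therefore gives $E\mathcal R_2\prec h\sqrt n$. By (A.2), $\mathcal R_2-E\mathcal R_2=O_p(h\sqrt n)$. Hence
$$\Delta=\Delta^0+o_p(1)\Rightarrow\mathcal N(0,\Gamma).$$

**Part 1.** For $\tau\in[0,1]$, let $p_\tau$ be the density of $y$ at $\psi_{\tau u}$, and set
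$$\epsilon_\tau=u'\mathsf N^{-1}S(\psi_{\tau u})-u'\Delta+\tau u'\Gamma u .$$
Apply (G.1), (G.2) and (A.2) with true parameter $\psi_{\tau u}$. They show that $\epsilon_\tau$ is a variable tending to zero in $L^2(p_\tau)$, plus a remainder dominated by a positive power of $h$.

On $\mathcal A=\{|\Delta|\le R\}$, this remainder has polynomially bounded second moment. Therefore $\sup_\tau E_\tau[|\epsilon_\tau|1_{\mathcal A}]\to0$. Now
$$\frac d{d\tau}\Big\{p_\tau e^{-\tau u'\Delta+\tau^2u'\Gamma u/2}\Big\}=\epsilon_\tau\,p_\tau e^{-\tau u'\Delta+\tau^2u'\Gamma u/2},$$
and the exponential is bounded on $\mathcal A$. Integrating over $\tau$ and $\mathcal A$ gives
$$\int_{\mathcal A}\big|p_1e^{-u'\Delta+u'\Gamma u/2}-p_0\big|\to0 .$$
Since $\Delta$ is tight under $p_0$ and $R$ is arbitrary, part 1 follows.

**Part 2.** If $r<3$, (D.5) and (D.9) give $\mathsf N^{-1}\partial\hat L(\psi_0)=\Delta+o_p(1)$. Taylor expansion with (D.4) shows that $\hat L$ has the same local expansion as $L$. The statement about $\hat\psi$ is (E.3).

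**Part 3.** Work in the coordinates $u=\mathsf N(\psi-\psi_0)$. By (G.2), with probability tending to one, $-\mathsf N^{-1}\tilde S$ is strongly monotone while $\psi$ lies in a small fixed ball around $\psi_0$. It has at most one zero there.

On a sphere of radius $C(1+|\Delta|)$, we have $u'\mathsf N^{-1}\tilde S<0$. Brouwer's theorem gives a zero inside that sphere. As $\hat\psi$ is consistent, this zero is $\tilde\psi$ with probability tending to one. Expanding with (G.2) gives $\mathsf N(\tilde\psi-\psi_0)=\Gamma^{-1}\Delta+o_p(1)$. ∎

**Proof of Proposition 1.** Fix $z\in\mathbb R^m$. In (F.1), use the field $v_n=P_nz$, $v_{t-1}=G_tv_t$, which is constant in $\mathbf x$. Then
$$v\cdot\nabla\log p=-z'(\alpha_n-\bar a_n)+z'\Pi_n\lambda_n .$$
The left side has conditional mean zero given $y$, and $\lambda_n\prec h$. Section F.3 gives $E[\alpha_n|y]-\bar a_n(\psi_0)\prec h$.

By Lemma 2, $\partial_b\bar a_n\prec h$ and $\partial_\Sigma\bar a_n\prec h^{1/2}$ uniformly in $\psi$. Finally, $\hat b$ is bounded and $\hat\Sigma-\Sigma_0=O_p(h^{1/2})$ by (E.1). The result follows from the mean value theorem. ∎
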